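# On the Instance-wise Sample Complexity of Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based Q-value iteration (QVI) estimates the optimal action-value function of a discounted Markov decision process (MDP) at the minimax rate. We determine how far it can be from optimal on an individual MDP. Our benchmark is the local minimax error, and we assume neither an action gap nor a unique optimal policy. Write $\beta=1/(1-\gamma)$ and ignore logarithmic factors. On every fixed MDP, the asymptotic error of QVI is at most $\sqrt\beta$ times the optimum. This factor is attained, so QVI can need $\beta$ times more samples than necessary. Uniformly over sample sizes, the sharp factor in the error is $\beta$. The variance functional used in earlier instance-dependent theory can underestimate the optimal error by a factor $\beta$. Finally, a single estimator attains the local minimax error on every MDP, but if learning parity with noise is hard, no polynomial-time estimator always comes within a factor $\beta^{1-\alpha}$ of it, for any $\alpha>0$. Under this assumption, tabular reinforcement learning has a statistical–computational gap, and the instance-wise guarantee of QVI has the best exponent that an efficient method can achieve.

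## 1. Introduction

Azar, Munos & Kappen (2012) proved that QVI (Kearns & Singh, 1999) estimates $Q^*$ to accuracy $\varepsilon$ from $\tilde O(\beta^3/\varepsilon^2)$ samples per state-action pair, and that this rate cannot be improved in the worst case. The worst-case theory has since been extended to policies (Sidford et al., 2018; Agarwal et al., 2020), to all accuracies (Li et al., 2024), to the exact logarithmic factor (Zurek & Chen, 2026) and to model-free methods at all accuracies (Chen et al., 2026).

These results do not say whether one can do much better than QVI on the MDP at hand. For policy evaluation, instance-dependent optimality is well understood (Pananjady & Wainwright, 2019; Khamaru et al., 2021a). For $Q^*$, Khamaru et al. (2021b) proved a two-point lower bound of order $\nu/\sqrt n$, where $n$ is the number of samples per pair and $\nu$ is a variance functional of the optimal policies. They matched it up to logarithms under structural conditions, such as a unique optimal policy and a sample size that is large relative to the action gap. Such conditions remove the feature that separates control from evaluation: the maximum over many nearly equivalent actions is not differentiable, and its plug-in estimate is biased (van Hasselt, 2010; Hirano & Porter, 2012).

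In this paper we treat arbitrary finite MDPs. The table gives the largest possible ratio of an estimator's error to the local minimax error, up to logarithmic factors.

| Estimator | Regime | Largest ratio |
|---|---|---|
| QVI | fixed MDP, $n\to\infty$ | $\sqrt\beta$ (Theorems 1 and 2) |
| QVI | all $n$ | $\beta$ (Theorem 3) |
| best unrestricted estimator | all $n$ | $1$ (Proposition 1) |
| any polynomial-time estimator | all $n$ | at least $\beta^{1-\alpha}$ (Theorem 4) |

In the last two rows the estimator receives $4n$ samples per pair, and the last row assumes the hardness of learning parity with noise (LPN). We also show that no estimator attains the rate $\nu/\sqrt n$ in general. Computational barriers were known for reinforcement learning (RL) with function approximation (Kane et al., 2022; Golowich et al., 2024). We are not aware of an earlier one for explicit tabular MDPs with a generative model, where planning takes polynomial time and no exploration is needed.

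The proof of Theorem 1 shows that part of the maximization bias is unavoidable on every MDP. We use the moment-matching method of Lepski et al. (1999) and Cai & Low (2011) with an asymmetric pair of priors. The first prior only worsens transitions, so by monotonicity it cannot raise $Q^*$. The second hides small symmetric perturbations, which a planner can exploit, behind rare negative ones. For the separations we build MDPs whose value is a nearly smooth function of many noisy transitions. Such a function can be estimated far better than by plugging in, as Lepski et al. (1999) showed for norms and Kong et al. (2020) for linear contextual bandits. For Theorem 4, the simple form of this function is hidden by a noisy parity.

Section 2 fixes the notation and defines the benchmark. Section 3 states the results, Section 4 proves them, and Section 5 discusses what remains open.

## 2. Background

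An MDP $M$ has finitely many states, each with a finite nonempty set of actions. We write $\mathcal Z$ for the set of state-action pairs, $N=|\mathcal Z|\ge2$, $P$ for the transition kernel and $\gamma\in(0,1)$ for the discount factor. We put
$$\beta=\frac1{1-\gamma},\qquad L=\lceil 8\log N\rceil\ge 6 .$$

**Assumption 1** (Sampling model). *The rewards $r(z)\in[0,1]$ and $\gamma$ are known. An estimator receives $n$ independent next states from $P(\cdot|z)$ for every $z\in\mathcal Z$.*

The optimal value functions are $V^*$ and $Q^*=Q^*_M$, and $\Pi^*$ is the set of deterministic stationary optimal policies. We write $(PV)(z)=\sum_yP(y|z)V(y)$, and $P^\pi$ for the transition matrix on $\mathcal Z$ induced by $\pi$. The norm $\|\cdot\|$ is the supremum norm. The letters $c,C$ denote positive absolute constants.

If $M'$ differs from $M$ only in its kernel $P'$, then $Q^*_{M'}-Q^*=\gamma(P'-P)V^*+\gamma P'(V^*_{M'}-V^*)$. Hence
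$$\tfrac\gamma2\|(P'-P)V^*\|\le\|Q^*_{M'}-Q^*\|\le\gamma\beta\|(P'-P)V^*\|.\tag{1}$$

### 2.1. Model-based Q-value Iteration

QVI forms the empirical kernel $\widehat P$ and runs value iteration in the empirical MDP $\widehat M$. Its iterates converge geometrically, and we identify its output with the limit $\widehat Q^*=Q^*_{\widehat M}$.

### 2.2. The Local Minimax Error

**Definition 1.** *The error $e_n(\mathfrak A,M)$ of an estimator $\mathfrak A$ is the smallest $\varepsilon$ such that $\mathbb P_M(\|Q^{\mathfrak A}-Q^*_M\|>\varepsilon)\le1/8$.*

**Definition 2.** *Let $\mathbb B_n(M,\rho)$ be the set of MDPs obtained from $M$ by replacing $P$ with a kernel $P'$ such that $|\sqrt{P'(y|z)}-\sqrt{P(y|z)}|\le\rho/\sqrt n$ for all $y,z$. The local minimax error is*
$$R_n(M,\rho)=\inf_{\mathfrak A}\ \sup_{M'\in\mathbb B_n(M,\rho)}e_n(\mathfrak A,M').$$

The estimator in this infimum may be tailored to $M$, and $R_n$ is nondecreasing in $\rho$. Letting $n\to\infty$ and then $\rho\to\infty$ in $\sqrt nR_n$ gives the local asymptotic minimax criterion of Hájek and Le Cam.

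Chernoff's bound, together with the inequality $\mathrm{KL}(a\|b)\ge(\sqrt a-\sqrt b)^2$ for Bernoulli laws, gives
$$\mathbb P_M\big(\widehat M\notin\mathbb B_n(M,L/2)\big)\le2N^2e^{-L^2/4}\le2N^{-10}.\tag{2}$$
As a result, the benchmark can be attained without knowing $M$.

**Proposition 1.** *There is an estimator $\mathfrak A^*$ with $e_{4n}(\mathfrak A^*,M)\le R_n(M,L)+2^{-n}$ for all $M$ and $n$.*

*Proof.* Split the samples into four blocks and form $\widehat M$ from the first. Choose an estimator that is within $2^{-n}$ of minimax over $\mathbb B_n(\widehat M,L/2)$. Apply it to each remaining block and return the coordinatewise median. Outside the event in (2), we have $M\in\mathbb B_n(\widehat M,L/2)\subseteq\mathbb B_n(M,L)$. Two or more of the three runs then fail with probability at most $3/64$. □

## 3. Main Results

Let $\sigma_z^2=\gamma^2\mathrm{Var}_{P(\cdot|z)}(V^*)$ and $\sigma=\max_z\sigma_z$. If $\sigma=0$, then QVI is exact by (1). For $x\in\mathbb R^{\mathcal Z}$ define
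$$\Phi_z(x)=\max_{\pi\in\Pi^*}\sum_{z'}(I-\gamma P^\pi)^{-1}(z,z')\,\sigma_{z'}x_{z'}.\tag{3}$$
Let $\nu$ be the largest Euclidean norm of a linear form in (3), over all $z$ and $\pi\in\Pi^*$. This is the functional of Khamaru et al. (2021b) for known rewards, and $\nu\ge\sigma$. Let $w=\max_z\mathbb E\,\Phi_z(G)$, where $G$ is a standard Gaussian vector. Thus $\nu$ measures the fluctuation of QVI and $w$ its bias.

**Theorem 1** (Fixed MDP). *For every $M$ with $\sigma>0$ and every $\rho\ge1$,*
$$\max\Big\{\frac\nu2,\ \frac{w^2}{448L^5\beta\sigma}\Big\}\le\liminf_{n\to\infty}\sqrt n\,R_n(M,\rho)\le\limsup_{n\to\infty}\sqrt n\sup_{M'\in\mathbb B_n(M,\rho)}e_n(\mathrm{QVI},M')\le w+\nu\sqrt{2L}.$$
*In particular, $e_n(\mathrm{QVI},M)\le31L^{5/2}\sqrt\beta\,R_n(M,1)$ for all sufficiently large $n$.*

The next result shows that the factor $\sqrt\beta$ is sharp, and that $\nu$ does not characterize the optimal error.

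**Theorem 2** (Separations on a fixed MDP). *For every sufficiently large $\beta$ there are MDPs $M_1,M_2$ with $N\le\beta^{40}$ such that:*

*(a) For every $\rho\ge1$,*
$$\liminf_{n\to\infty}\sqrt n\,e_n(\mathrm{QVI},M_1)\ge\frac{c\beta}{\log\beta},\qquad\limsup_{n\to\infty}\sqrt n\,R_n(M_1,\rho)\le C\sqrt\beta\log^2\beta .$$

*(b) $\nu(M_2)\le\sqrt{2\beta}$, whereas $\liminf_{n}\sqrt n\,R_n(M_2,1)\ge c\beta^{3/2}/\log^5\beta$.*

On $M_1$, as $\varepsilon\to0$, QVI needs $\tilde\Omega(\beta^2/\varepsilon^2)$ samples per pair, while $\tilde O(\beta/\varepsilon^2)$ suffice for $\mathfrak A^*$. The gap in (b) is the largest possible up to logarithms, because $w\le\beta\nu\sqrt L$.

At a finite sample size, near-ties matter as well as exact ties, and the sharp factor is larger.

**Theorem 3** (Every sample size). *For all $M$ and $n\ge1$,*
$$e_n(\mathrm{QVI},M)\le20L\beta\,R_n(M,1).$$
*Conversely, for all sufficiently large $\beta$ and all $n\ge\beta^C$, there is an MDP $M$ with $N\le\beta^{40}$ and*
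$$e_n(\mathrm{QVI},M)\ge\frac{c}{\log^2\beta}\sqrt{\frac{\beta^3}n},\qquad R_n(M,L)\le C\log^2\beta\,\sqrt{\frac\beta n}.$$

Our last result uses a standard assumption (Blum et al., 1993).

**Assumption 2** (LPN). *For some constant $p_0\in(0,1/2)$ the following holds. Let $\omega,a_1,a_2,\ldots$ be independent and uniform in $\mathbb F_2^d$, and let $y_j=\xi_j(-1)^{a_j\cdot\omega}$, where the $\xi_j$ are independent signs with $\mathbb P(\xi_j=-1)=p_0$. No randomized $\mathrm{poly}(d)$-time algorithm distinguishes the pairs $(a_j,y_j)$ from pairs with independent uniform labels, with advantage $1/4$ for all large $d$.*

Call an estimator *efficient* if its running time is polynomial in $N$, $n$, $\beta$ and the bit length of $(r,\gamma)$. It may be randomized.

**Theorem 4** (Statistical–computational gap). *Let Assumption 2 hold, let $\alpha\in(0,1)$, and let $\mathfrak A$ be efficient. Then for arbitrarily large $\beta$ there are $n\le\beta^C$ and an MDP $M$ with $N\le\beta^{40}$ such that*
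$$e_{4n}(\mathfrak A,M)\ge\beta^{-\alpha}\sqrt{\frac{\beta^3}n},\qquad R_n(M,L)\le C\log^2\beta\,\sqrt{\frac\beta n}.$$

On this MDP, $\mathfrak A$ suffers almost the full worst-case error of Azar et al. (2012). From the same data, $\mathfrak A^*$ achieves an error smaller by a factor of almost $\beta$.

## 4. Analysis

Subsections 4.1 and 4.2 prove the statements that hold for every MDP. Subsection 4.3 gives a general construction, which Subsections 4.4 to 4.6 use for the separations.

We use Le Cam's argument in the following form. If the laws of the data under $M$ and $M'\in\mathbb B_n(M,1)$ are at total variation distance less than $3/4$, then
$$R_n(M,1)\ge\tfrac12\|Q^*_{M'}-Q^*_M\|.\tag{4}$$

### 4.1. Proof of Theorem 1

We proceed in three steps: **(i)** we expand $Q^*$ around $M$; **(ii)** we construct two priors with matching moments; **(iii)** we show that they separate $Q^*$ although the data cannot tell them apart.

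Each $\Phi_z$ is convex, positively homogeneous and coordinatewise nondecreasing. It is $\nu$-Lipschitz in the Euclidean norm and $\beta\sigma$-Lipschitz in the supremum norm.

Put $\varphi_z(y)=\gamma(V^*(y)-PV^*(z))/\sigma_z$, with $\varphi_z=0$ when $\sigma_z=0$. For $x\in[-1,1]^{\mathcal Z}$ and large $n$, let $M^x$ have kernel
$$P^x(y|z)=P(y|z)\big(1+x_z\varphi_z(y)/\sqrt n\big).$$
Since $P(y|z)\varphi_z(y)^2\le1$, we have $M^x\in\mathbb B_n(M,1)$. Suppose $\sigma_z>0$, and let $\Lambda_u$ be the likelihood ratio, relative to $M$, of the $n$ samples at $z$ when $x_z=u$. Then
$$\mathbb E_M[\Lambda_u\Lambda_{u'}]=(1+uu'/n)^n.\tag{5}$$

The first lemma is the usual expansion of an optimal value (cf. Shapiro, 1991).

**Lemma 1.** *Fix $M$ and $\rho$. Uniformly over $M'\in\mathbb B_n(M,\rho)$,*
$$Q^*_{M'}=Q^*+\Phi(x')/\sqrt n+O(1/n),\qquad x'_z=\sqrt n\sum_yP'(y|z)\varphi_z(y).$$

*Proof.* By (1), for large $n$ every optimal policy of $M'$ belongs to $\Pi^*$. The action-value function of $\pi\in\Pi^*$ in $M'$ is $Q^*+(I-\gamma P'^\pi)^{-1}\gamma(P'-P)V^*$. Replacing $P'^\pi$ by $P^\pi$ costs $O(1/n)$. If $\sigma_z>0$, then $\gamma(P'-P)V^*(z)=\sigma_zx'_z/\sqrt n$. If $\sigma_z=0$, this quantity is $O(1/n)$, because $V^*$ is constant on the support of $P(\cdot|z)$ and $P'(\cdot|z)$ has mass $O(1/n)$ outside it. Now maximize over $\pi$. □

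**Lemma 2.** *Let $0<\zeta\le1/(2L^2)$. There are nonnegative measures $\mu_1,\mu_2$ on $[-1,0]$, of equal mass $p\le2L^4\zeta^2$, such that the probability measures*
$$\mu_-=\frac{\delta_0+\mu_1}{1+p},\qquad\mu_+=\frac{\frac12(\delta_\zeta+\delta_{-\zeta})+\mu_2}{1+p}$$
*have the same first $L$ moments.*

*Proof.* Let $f$ be a polynomial of degree at most $L$ with $|f|\le1$ on $[-1,0]$. Iterating Markov's inequality for polynomials gives $|f^{(j)}(0)|\le(2L^2)^j$. Therefore
$$\big|\tfrac12(f(\zeta)+f(-\zeta))-f(0)\big|\le\cosh(2L^2\zeta)-1\le4L^4\zeta^2 .$$
By the Hahn–Banach and Riesz theorems, this linear functional of $f$ is represented by a signed measure on $[-1,0]$ of total variation at most $4L^4\zeta^2$. Let $\mu_1-\mu_2$ be its Jordan decomposition. The masses are equal because the functional vanishes on constants. □

**Lemma 3.** *Let $R=\liminf_n\sqrt nR_n(M,1)$. Then $\nu\le2R$ and $w^2\le448L^5\beta\sigma R$.*

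*Proof.* Choose $z$ and a Euclidean unit vector $x$ with $\Phi_z(x)\ge\nu$. By (5), the $\chi^2$-divergence between the data under $M^x$ and under $M$ is at most $e-1$. Their total variation distance is thus at most $\sqrt{e-1}/2<3/4$. Lemma 1 and (4) give $\nu\le2R$.

Now let $z$ attain $w$, which we may assume positive. Put $\bar w=\mathbb E\,\Phi_z(\epsilon)\le\beta\sigma$, where $\epsilon$ is a vector of independent uniform signs. The map $a\mapsto\mathbb E\,\Phi_z((a_{z'}\epsilon_{z'})_{z'})$ is convex and even in each coordinate. Hence
$$w\le\bar w\,\mathbb E\|G\|\le\bar w\sqrt L .$$

Apply Lemma 2 with $\zeta=\bar w/(8L^4\beta\sigma)$. Draw the coordinates of $x$ independently, either all from $\mu_-$ or all from $\mu_+$, and sample the data from $M^x$.

Under $\mu_-$ we have $x\le0$, so $\Phi_z(x)\le0$.

Under $\mu_+$, generate each $x_{z'}$ as $\zeta\epsilon_{z'}$ with probability $1/(1+p)$ and from $\mu_2/p$ otherwise. Then $\mathbb E[x|\epsilon]\ge\zeta\epsilon/(1+p)-p\mathbf 1$. Jensen's inequality and monotonicity give
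$$\mathbb E\,\Phi_z(x)\ge\frac{\zeta\bar w}2-p\beta\sigma\ge\frac{\zeta\bar w}4=\frac{\bar w^2}{32L^4\beta\sigma}=:\Delta .$$
Since $\Phi_z$ is convex and $\nu$-Lipschitz and $\|x\|\le1$, the Efron–Stein inequality gives $\mathrm{Var}\,\Phi_z(x)\le4\nu^2$. So $\Phi_z(x)\ge\Delta-6\nu$ with probability at least $8/9$.

It remains to compare the laws of the data. By (5), for one state-action pair the squared $L^2$ distance between the two mixture likelihood ratios is at most
$$\sum_j\binom nj n^{-j}\Big(\int u^j\,d(\mu_+-\mu_-)\Big)^2\le\sum_{j>L}\frac4{j!}\le\frac4{L!}\le4N^{-8}.$$
Both mixtures are products over the pairs, so their total variation distance is at most $N^{-3}\le1/8$.

Suppose that $2R<\Delta-6\nu$. By Lemma 1, for some large $n$, thresholding a nearly minimax estimate of $Q^*(z)$ would distinguish the mixtures with total error probability at most $1/8+1/8+1/9$. This is impossible. Hence $\Delta\le2R+6\nu\le14R$, which gives the second claim. □

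*Proof of Theorem 1.* Lemma 3 gives the first inequality, and the second holds by definition.

For the third, take any sequence $M'_n\in\mathbb B_n(M,\rho)$. By (2), its empirical model lies in $\mathbb B_n(M,\rho+L)$ with probability at least $1-2N^{-10}$. On this event, Lemma 1 and the subadditivity of $\Phi_z$ give
$$\sqrt n\,\|\widehat Q^*-Q^*_{M'_n}\|\le\max_z\max\{\Phi_z(g),\Phi_z(-g)\}+o(1),$$
where $g_z=\sqrt n\sum_y(\widehat P-P'_n)(y|z)\varphi_z(y)$. By Lindeberg's theorem, the $g_z$ with $\sigma_z>0$ converge to independent standard Gaussians. By Gaussian concentration, the limit of the right side exceeds $w+\nu\sqrt{2L}$ with probability at most $2Ne^{-L}\le1/64$. This proves the third inequality.

Finally, Lemma 3 and $\sigma\le\nu\le2R$ give $w\le30L^{5/2}\sqrt\beta R$, and the last claim follows. □

### 4.2. Proof of the Upper Bound in Theorem 3

Let $b=\gamma(\max V^*-\min V^*)$ and fix $z$. Some state $y$ satisfies $\gamma|V^*(y)-PV^*(z)|\ge b/2$. Mix $P(\cdot|z)$ with the point mass at $y$, giving the latter weight $1/(2n)$. The new MDP lies in $\mathbb B_n(M,1)$, and the law of the data moves by at most $1/2$ in total variation. By (1) and (4), $b/n\le16R_n(M,1)$.

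If $\sigma_z/\sqrt n>b/n$, then $|\varphi_z|\le\sqrt n$, so $M^x$ is well defined when $x$ is the indicator of $z$. Now (1), (4) and (5) give $\sigma_z/\sqrt n\le4R_n(M,1)$. In either case, $\sigma_z/\sqrt n\le16R_n(M,1)$.

By (1) and Bernstein's inequality, with probability at least $1-2Ne^{-L}\ge7/8$,
$$\|\widehat Q^*-Q^*\|\le\beta\Big(\sigma\sqrt{\frac{2L}n}+\frac{2bL}{3n}\Big)\le20L\beta R_n(M,1).\qquad\square$$

### 4.3. From Circuits to MDPs

From now on $\beta$ is large, and $o(1)$ refers to $\beta\to\infty$. We set
$$\lambda=\lceil\log^2\beta\rceil,\qquad\tau=\sqrt{\beta/(2n)},$$
and let $k$ be the power of two in $[\beta^6,2\beta^6)$. For $f\in\mathbb R^k$ we write $\langle f\rangle=k^{-1}\sum_if_i$. Functions and products of vectors act coordinatewise.

A *circuit* of depth $D$ has *inputs* $0,1,\ldots,k$ at height $0$ and *gates* at heights $1,\ldots,D$, with a single *output* gate at height $D$. Each action of a gate has a payoff and a distribution over the nodes one level below. Given $x\in\mathbb R^k$, values are assigned as follows.

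- Input $i\ge1$ has value $x_i$, and input $0$ has value $0$.
- The value of an action is its payoff plus the expected value of the next node.
- The value of a gate is the largest value of its actions.

We write $F(x)$ for the value of the output. All these values are 1-Lipschitz in $x$ for the supremum norm.

We turn a circuit into an MDP $M(x)$ by adding three absorbing states $\oplus,\ominus,\odot$, with rewards $1,0,1/2$.

- An action of a gate at height $\ell$ keeps its transitions and has reward $1/2+\gamma^{\ell+1}\tau\cdot\text{payoff}$.
- Each input has one action, with reward $1/2$, which returns to the output gate with probability $1-2/\beta$.
- Input $i\ge1$ moves to $\oplus$ with probability $(1+\tau x_i)/\beta$ and to $\ominus$ with probability $(1-\tau x_i)/\beta$. Input $0$ moves to $\odot$ with probability $2/\beta$.

Let $u_z(x)$ be the circuit value of a pair $z$ at height $\ell$. Substitution into the Bellman equation shows that
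$$Q^*_{M(x)}(z)=\frac\beta2+\gamma^{\ell+1}\tau\Big[u_z(x)+\Big(1-\frac2\beta\Big)\kappa F(x)\Big],\qquad V^*_{M(x)}(\text{output})=\frac\beta2+\kappa\tau F(x),\tag{6}$$
where $\kappa=\gamma^{D+1}/\big(1-\gamma^{D+1}(1-2/\beta)\big)$.

All our circuits have depth $O(\log\beta)$, payoffs bounded by $\beta$ in absolute value, and $N\le\beta^{40}$. Hence $4L\le\lambda$ and
$$\frac{\beta}{2D+6}\le\kappa\le\frac\beta2 .$$

For an MDP $M'$ on the same states, define $x(M')\in\mathbb R^k$ by
$$x_i(M')=\frac{\beta}{2\tau}\big(P'(\oplus|i)-P'(\ominus|i)\big).$$

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $\rho\ge L$, $n\ge(\beta\rho)^{C_0}$, $\|x^\circ\|\le2$ and $M=M(x^\circ)$. Let the data come from $M'\in\mathbb B_n(M,\rho)$, and put $x=x(M')$, $X=x(\widehat M)$ and $g=X-x$.*

*(a) We have $\|x\|\le4\rho$ and $\|Q^*_{M'}-Q^*_{M(x)}\|\le\tau$.*

*(b) The $g_i$ are independent and centered, with $|\mathbb Eg_i^2-1|\le\beta^{-3}$ and $\mathbb Eg_i^4\le C$. Their characteristic functions are within $\beta^{-3}$ of $e^{-t^2/2}$ for $|t|\le2$. With probability $1-o(1)$, $\|g\|\le\lambda$.*

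*(c) Suppose that some function $\widehat F$ satisfies $|\widehat F(X)-F(x)|=O(\lambda/\beta)$ with probability $1-o(1)$, uniformly in $M'$. Then $R_n(M,\rho)=O(\lambda\tau)$.*

*(d) If $M'=M$, then $\|\widehat Q^*-Q^*_M\|\ge\kappa\tau|F(X)-F(x^\circ)|-\tau$ with probability $1-o(1)$.*

*Proof.* (a) Entrywise, $|P'-P|\le2\rho\sqrt{P/n}+\rho^2/n$. This gives $\|x-x^\circ\|\le3\rho$.

Let $\widetilde P$ be the kernel of $M(x)$ and put $v=V^*_{M(x)}-\beta/2$. We bound $(P'-\widetilde P)v$. All entries of $P'-\widetilde P$ are $O(\rho/\sqrt n)$. By (6), $|v|\le\mathrm{poly}(\beta\rho)/\sqrt n$ outside $\{\oplus,\ominus\}$, so those next states contribute at most $\mathrm{poly}(\beta\rho)/n$.

The next states $\oplus,\ominus$ have $v=\pm\beta/2$. At an input $i\ge1$ their contributions cancel, by the definition of $x$. At any other pair their probabilities under $P$ and $\widetilde P$ coincide and equal $0$ or $1$, so their probabilities under $P'$ differ from these by at most $N\rho^2/n$. By (1), $\|Q^*_{M'}-Q^*_{M(x)}\|\le\mathrm{poly}(\beta\rho)/n$, which is at most $\tau$ when $C_0$ is large.

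(b) The variable $X_i$ is a sum of $n$ i.i.d. variables with values in $\{0,\pm\tau\}$. It has mean $x_i$ and variance $1+O(\rho\tau)$. The moment bounds follow. A third-order Taylor expansion shows that the characteristic function of $g_i$ is $e^{-t^2/2}+O(\rho\tau)$. Bernstein's inequality gives $\mathbb P(\|g\|>\lambda)\le2ke^{-\lambda^2/4}$.

(c) In (6), replace $u_z(x)$ by $u_z(X)$ and $F(x)$ by $\widehat F(X)$. At the absorbing states use the values $\beta,0,\beta/2$. By (a) and (b), the error is at most $\tau(1+\lambda+O(\kappa\lambda/\beta))$.

(d) By (2), $\widehat M\in\mathbb B_n(M,\rho)$ with probability $1-o(1)$. Apply (a) to $\widehat M$ and use (6) at the output gate. □

### 4.4. Proof of Theorem 2

Both circuits in this subsection have zero payoffs, and we take $x^\circ=0$. The resulting MDPs do not depend on $n$, and all their actions are optimal.

**Part (a).** Put $\eta=\beta^{-1/2}$. The gates are the pairs $(T,e)$, where $T$ is a dyadic interval of $\{1,\ldots,k\}$ and $e\in\{0,\ldots,k^2\}$ is a budget.

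- If $T$ has halves $T_1,T_2$, an action splits the budget as $e=e_1+e_2$ and moves to $(T_1,e_1)$ or $(T_2,e_2)$ with equal probability.
- The gate $(\{i\},e)$ has the two actions $q=\pm\sqrt{\min(1,e/k)}$. Action $q$ moves to input $i$ with probability $(1+q)/2$ and to input $0$ otherwise.
- At the top level we keep only the output $(\{1,\ldots,k\},\lfloor\eta^2k^2\rfloor)$.

The depth is $1+\log_2k$ and $N=O(k^5)$. Let $M_1=M(0)$. We have
$$2F(x)=\langle x\rangle+\Psi_0(x),\qquad\Psi_0(x)=\max_{q\in\mathcal K_0}\langle qx\rangle,$$
where $\mathcal K_0$ is the finite set of vectors $q$ allowed by the budget. It is contained in $\mathcal K=\{q:\|q\|\le1,\ \langle q^2\rangle\le\eta^2\}$. Let $\Psi(x)=\max_{q\in\mathcal K}\langle qx\rangle$.

**Lemma 5.** *The function $\Psi-\Psi_0$ is $\sqrt2k^{-1/4}$-Lipschitz in the supremum norm.*

*Proof.* Consider an $x$ with no zero coordinate at which both functions are differentiable. Almost every $x$ is of this kind. Choose $t>0$ so that the vector $q$ obtained by clipping $x/t$ to $[-1,1]$ satisfies $\langle q^2\rangle=\eta^2$. Each $q_i$ maximizes the strongly concave function $u\mapsto ux_i-tu^2/2$ on $[-1,1]$. Therefore
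$$\langle(q-q')x\rangle\ge\tfrac t2\langle(q-q')^2\rangle\qquad\text{for all }q'\in\mathcal K,$$
and in particular $q$ attains $\Psi(x)$.

The budgets $e_i=\lfloor kq_i^2\rfloor$ are affordable, and spending the remainder can only increase the value. They leave coordinates with $|q_i|=1$ unchanged. Every other coordinate has $|x_i|\le t$ and moves by at most $k^{-1/2}$. Thus $\Psi(x)-\Psi_0(x)\le tk^{-1/2}$, and the maximizer $q'$ over $\mathcal K_0$ satisfies $\langle(q-q')^2\rangle\le2k^{-1/2}$. The gradient of $\Psi-\Psi_0$ is $(q-q')/k$, whose $\ell_1$-norm is at most $\sqrt2k^{-1/4}$. □

**Lemma 6.** *In the setting of Lemma 4, there is a function $\widehat\Psi$ such that $|\widehat\Psi(X)-\Psi(x)|\le C\lambda/\beta$ with probability $1-o(1)$, uniformly in $\rho$ and $M'$.*

*Proof.* Let $H_t(u)=\max_{|q|\le1}(qu-tq^2/2)$. By Lagrange duality,
$$\Psi(x)=\inf_{t>0}\psi_t(x),\qquad\psi_t(x)=t\eta^2/2+\langle H_t(x)\rangle .$$
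Let $\mathcal T$ be the set of $t\ge4\lambda$ for which at most $4\eta^2k$ indices satisfy $|X_i|\ge t-\lambda$. Define
$$\widehat\Psi(X)=\inf_{t\in\mathcal T}\Big(\psi_t(X)-\frac1{2t}\Big).$$

With probability $1-o(1)$ we have
$$\|g\|\le\lambda,\qquad|\langle g^2\rangle-1|\le\beta^{-2},\qquad\sup_t|\langle H_t'(x)g\rangle|\le\beta^{-2}.$$
The first two bounds follow from Lemma 4(b) and Chebyshev's inequality. For the third, note that $H'_t(x_i)=\mathrm{sign}(x_i)\min(1,|x_i|/t)$. Order the indices by decreasing $|x_i|$, sum by parts, and apply Kolmogorov's maximal inequality to the partial sums of $\mathrm{sign}(x_i)g_i$. We work on this event.

The remainder $H_t(X_i)-H_t(x_i)-H'_t(x_i)g_i$ lies in $[0,g_i^2/(2t)]$, and it equals $g_i^2/(2t)$ when $|X_i|<t-\lambda$. So for every $t\in\mathcal T$,
$$\Big|\psi_t(X)-\frac1{2t}-\psi_t(x)\Big|\le2\beta^{-2}+\frac{\lambda\eta^2}2 .$$

Let $t^\circ$ minimize $\psi_t(x)$ over $t\ge4\lambda$. Since $H_t$ is nonincreasing in $t$, we have $\Psi(x)\le\psi_{t^\circ}(x)\le\Psi(x)+2\lambda\eta^2$. It remains to check that $t^\circ\in\mathcal T$. The derivative of $\psi_t(x)$ at $t^\circ$ is nonnegative, which means $\langle\min(1,(x/t^\circ)^2)\rangle\le\eta^2$. If $|X_i|\ge t^\circ-\lambda$, then $|x_i|\ge t^\circ/2$. Hence there are at most $4\eta^2k$ such indices. □

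Now set $2\widehat F(X)=\langle X\rangle+\widehat\Psi(X)-(\Psi-\Psi_0)(X)$. By Lemmas 5 and 6 and Chebyshev's inequality for $\langle g\rangle$, its error is $O(\lambda/\beta)$ with probability $1-o(1)$. Lemma 4(c) gives $R_n(M_1,\rho)\le C\lambda\tau$ for every $\rho$ and all large $n$.

Under $M_1$ itself, $X=g$, so $\langle X^2\rangle=1+o(1)$ and $\|X\|\le\lambda$ with probability $1-o(1)$. Then $\eta X/\langle X^2\rangle^{1/2}\in\mathcal K$, and so $\Psi(X)\ge(1-o(1))\eta$. By Lemma 5, $F(X)\ge\eta/3$ with probability $1-o(1)$, while $F(0)=0$. Lemma 4(d) gives
$$e_n(\mathrm{QVI},M_1)\ge\tau\Big(\frac{\kappa\eta}3-1\Big)\ge\frac{c\beta}{\sqrt n\log\beta}.$$

**Part (b).** Let the output move uniformly to one of $k$ gates, and let gate $i$ choose between inputs $i$ and $0$. Then $F(x)=\langle\max(x,0)\rangle$ and $\kappa\ge\beta/10$. Put $M_2=M(0)$.

Here $\sigma_z=\gamma\sqrt{\beta/2}$ at the inputs $i\ge1$ and $\sigma_z=0$ elsewhere, and $M(x)$ is exactly the model $M^x$ of Subsection 4.1. Formula (6) also holds for each fixed policy, with the maxima replaced by its actions, so the linear forms in (3) can be read from it. We obtain
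$$\nu\le\sqrt{\beta/2}\,(1+\kappa/\sqrt k)\le\sqrt{2\beta},\qquad w\ge\kappa\sqrt{\beta/2}\;\mathbb EF(G)\ge c\beta^{3/2}.$$
Theorem 1 completes the proof. □

### 4.5. Proof of the Lower Bound in Theorem 3

In the rest of the paper $\rho=L$, so Lemma 4(a) gives $\|x\|\le\lambda$.

**Lemma 7.** *Fix $s\in\{\pm1\}^k$. With probability $1-o(1)$, the statistics*
$$\langle X\rangle,\qquad\langle X^2\rangle-1,\qquad e^{1/2}\langle s\sin X\rangle,\qquad\tfrac12\big(1-e^2\langle\cos2X\rangle\big)$$
*are within $\beta^{-2}$ of $\langle x\rangle$, $\langle x^2\rangle$, $\langle s\sin x\rangle$ and $\langle\sin^2x\rangle$, respectively.*

*Proof.* By Lemma 4(b), each has bias $O(\beta^{-3})$ and variance $O(\lambda^2/k)$. Apply Chebyshev's inequality. □

Put $B=2\lambda+2$ and
$$W(u)=\frac{u^2}2+(\lambda+1)u,\qquad f_\pm(u)=\frac{W(u)\pm\sin u}B .$$
On $[-\lambda,\lambda]$, both $f'_\pm$ and $f''_\pm$ take values in $[0,1]$. The *base gate* $(i,\pm)$ has one action for each $t$ in a grid of mesh at most $1/\beta$ on this interval. The action has payoff $f_\pm(t)-tf'_\pm(t)$. It moves to input $i$ with probability $f_\pm'(t)$ and to input $0$ otherwise. The value of the gate is a maximum of tangent lines, and it is within $\beta^{-2}$ of $f_\pm(x_i)$.

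Let the output move uniformly to one of the $2k$ base gates, and take $M=M(0)$. Then $F(x)=\langle W(x)\rangle/B+O(\beta^{-2})$. Lemmas 7 and 4(c) give $R_n(M,L)\le C\lambda\tau$.

Under $M$, Lemma 7 gives $F(X)-F(0)\ge1/(3B)$ with probability $1-o(1)$. Since $\kappa\ge\beta/10$, Lemma 4(d) gives $e_n(\mathrm{QVI},M)\ge c\beta\tau/\lambda$. □

### 4.6. Proof of Theorem 4

There are three steps: **(i)** we build a circuit that evaluates parity constraints; **(ii)** we show that random planted constraints give a small local minimax error; **(iii)** we simulate the generative model of the resulting MDP from LPN samples.

Given the LPN dimension $d$, set $\beta=d^{\lceil5/\alpha\rceil}$ and $m=\beta^9$, and let $J$ be the power of two in $[d^2,2d^2)$. Take $n=2\beta^{2\lceil C_0\rceil+1}$, so that $\tau$ is rational. We round all payoffs to multiples of $\beta^{-3}$, so the rewards have short rational descriptions.

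**The parity circuit.** The circuit is specified by $m$ tuples $(i_{j1},\ldots,i_{jJ})\in\{1,\ldots,k\}^J$ and $m$ signs $b_j$. For every $j$ and every dyadic interval $T\subseteq\{1,\ldots,J\}$ it has gates $(j,T,\pm)$. When $T=\{t\}$, these are the base gates $(i_{jt},\pm)$.

If $T$ has halves $T_1,T_2$, the gate $(j,T,\pm)$ has one action for each $q$ in a grid of mesh $1/\beta$ on $[-2,2]$. The action has payoff $-q^2/(2B|T|^2)$. It moves

- to each of $(j,T_1,+)$ and $(j,T_2,\pm)$ with probability $(2+q)/8$;
- to each of $(j,T_1,-)$ and $(j,T_2,\mp)$ with probability $(2-q)/8$.

The output draws $j$ uniformly and moves to $(j,\{1,\ldots,J\},b_j)$. The depth is $2+\log_2J$ and $N=O(\beta^{11})$.

**Lemma 8.** *Fix $j$ and $\|x\|\le\lambda$. Put $Y_T=\prod_{t\in T}\sin x_{i_{jt}}$, and define*
$$W_{\{t\}}=W(x_{i_{jt}}),\qquad W_T=\tfrac12(Y_{T_1}^2+Y_{T_2}^2)+2(W_{T_1}+W_{T_2}).$$
*The value of the gate $(j,T,\pm)$ is within $1/\beta$ of $(W_T\pm Y_T)/(B|T|^2)$.*

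*Proof.* For a singleton, the stated expression is $f_\pm(x_{i_{jt}})$. If the children of a gate have exactly the stated values, then action $q$ has value
$$\frac{q(Y_{T_1}\pm Y_{T_2})-q^2/2+2(W_{T_1}+W_{T_2})}{B|T|^2}.$$
The maximum over $[-2,2]$ is attained at $q=Y_{T_1}\pm Y_{T_2}$ and equals the stated expression. The grids and the rounding add an error of at most $2\beta^{-2}$ per level, and gates do not amplify errors. □

In the *planted model*, $s\in\{\pm1\}^k$ and $\theta\in\{\pm1\}$ are uniform, all indices $i_{jt}$ are independent and uniform, and
$$b_j=\theta\,\xi_j\prod_ts_{i_{jt}},$$
with $\xi_j$ as in Assumption 2. The MDP is $M=M(x^\circ)$ with $x^\circ=\frac\pi2s$.

**Lemma 9.** *There is an explicit number $F_0$, depending only on $\beta$ and $J$, such that with probability $1-o(1)$ the planted model satisfies*
$$R_n(M,L)\le C\lambda\tau,\qquad F(x^\circ)=F_0+\frac{\theta(1-2p_0)}{BJ^2}+O(1/\beta).$$

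*Proof.* Condition on $s$ and $\theta$. On the cube $\|x\|\le\lambda$, the function $F$ is an average of $m$ i.i.d. functions, each 1-Lipschitz and bounded by $O(\lambda)$. The recursion in Lemma 8 gives $\mathbb EW_T=\langle\sin^2x\rangle^{|T|/2}+4\mathbb EW_{T_1}$. Hence $\mathbb EF(x)$ is within $1/\beta$ of
$$\bar F(x)=\frac1B\bigg[\frac{\theta(1-2p_0)}{J^2}\langle s\sin x\rangle^J+\langle W(x)\rangle+\sum_{t\in\{1,2,4,\ldots,J/2\}}\frac{\langle\sin^2x\rangle^t}{4t^2}\bigg].$$

The cube has a $(1/\beta)$-net of size $\exp(O(\beta^6\log\beta))$. At each net point, Hoeffding's inequality bounds the probability of a deviation larger than $1/\beta$ by $2\exp(-c\beta^7/\lambda^2)$. So with probability $1-o(1)$, $|F-\bar F|\le4/\beta$ on the whole cube.

The function $\bar F$ depends on $x$ only through the four averages in Lemma 7. It is 1-Lipschitz in each of them, once the last two are clipped to $[-1,1]$ and $[0,1]$. Plugging in their estimates and applying Lemma 4(c) bounds $R_n(M,L)$. This estimator uses $s$ and $\theta$, which Definition 2 permits.

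At $x^\circ$ we have $\langle s\sin x^\circ\rangle=\langle\sin^2x^\circ\rangle=1$ and $\langle(x^\circ)^2\rangle=\pi^2/4$. Also $|\langle x^\circ\rangle|\le1/\beta$ with probability $1-o(1)$. This gives the second claim, with $F_0=B^{-1}\big(\pi^2/8+\sum_t1/(4t^2)\big)$. □

The samples at input $i$ are correlated with $s_i$, which a reduction does not know. The next lemma overcomes this by generating only a random subset of the signs explicitly and hiding the others behind the LPN secret. Its conversion of dense equations into sparse ones is in the spirit of Bangachev et al. (2025).

**Lemma 10.** *There is a $\mathrm{poly}(d)$-time procedure that maps $m$ pairs $(a_j,y_j)$ and an independent uniform sign $\theta$ to an input for $\mathfrak A$, with $4n$ samples per state-action pair, such that:*

*(a) For LPN pairs, the joint law of $\theta$ and this input is within $o(1)$ in total variation of its law in the planted model.*

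*(b) For uniform labels, the input is independent of $\theta$.*

*Proof.* Let $\mathcal L_\pm$ be the law of the $4n$ samples at an input with $x_i=\pm\pi/2$. The Hellinger affinity of single samples is at least $1-\pi^2/(4n)$. Hence the overlap $\chi=\sum\min(\mathcal L_+,\mathcal L_-)$ is bounded below by a positive absolute constant. Write
$$\mathcal L_\pm=\chi\mathcal L_0+(1-\chi)\mathcal L'_\pm ,$$
where $\mathcal L_0$ is the normalized minimum. These laws are exchangeable and determined by two counts, so they can be sampled in polynomial time. All sampling below can be done with exponentially small error.

The procedure has four steps.

1. Put each $i\le k$ in a set $I$ independently with probability $1-\chi$. Let $h_i=0\in\mathbb F_2^d$ for $i\in I$, and draw $h_i$ uniformly otherwise. Draw independent uniform signs $\epsilon_i$.
2. For each $j$, draw $J$ pairs $(i^0_t,i^1_t)$ of independent uniform indices. By Gaussian elimination, draw $u\in\mathbb F_2^J$ uniformly among the solutions of the affine system $\sum_th_{i_t^{u_t}}=a_j$, taking $u=0$ if there is none. Set $i_{jt}=i_t^{u_t}$ and $b_j=\theta y_j\prod_t\epsilon_{i_{jt}}$.
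3. Draw the samples at input $i\ge1$ from $\mathcal L'_{\epsilon_i}$ if $i\in I$, and from $\mathcal L_0$ otherwise.
4. Draw all other samples from their transition laws, which are now known.

If the $y_j$ are uniform, the signs $\theta y_j$ are independent of $\theta$. This proves (b).

For (a), let $\mathcal E$ be the event that, for every $j$, the $J$ differences $h_{i^1_t}-h_{i^0_t}$ span $\mathbb F_2^d$. For nonzero $f\in\mathbb F_2^d$, the bits $f\cdot h_i$ are independent with mean $\chi/2$. With probability at least $1-2^{d+1}e^{-ck}$, their average lies in $[\chi/4,3/4]$ for every such $f$. In that case each difference has inner product $1$ with $f$ with probability at least $\chi/8$. Therefore
$$\mathbb P(\mathcal E^c)\le2^{d+1}e^{-ck}+m2^d(1-\chi/8)^J=o(1).$$

On $\mathcal E$, each affine map in step 2 is onto. Drawing a uniform $a_j$ and then a uniform preimage $u$ is then the same as drawing a uniform $u$ and defining $a_j$ to be its image. At a cost of $o(1)$ in total variation, we may use the second description throughout.

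Define $s_i=\epsilon_i(-1)^{h_i\cdot\omega}$. In the second description the tuples are independent and uniform, $s$ is uniform, and $b_j=\theta\xi_j\prod_ts_{i_{jt}}$. The tuples, $s$, $\theta$ and the $\xi_j$ are mutually independent and jointly independent of $I$. Finally, $s_i=\epsilon_i$ for $i\in I$.

Condition on the tuples, $s$, $\theta$ and the $\xi_j$, and average over $I$. The samples at different inputs are then independent, and those at input $i$ have law $\chi\mathcal L_0+(1-\chi)\mathcal L'_{s_i}=\mathcal L_{s_i}$. This is the planted model. □

*Proof of Theorem 4.* Suppose that the conclusion fails for all large $\beta$. By Lemma 9, with probability $1-o(1)$ the planted MDP then satisfies
$$e_{4n}(\mathfrak A,M)<\sqrt2\,\beta^{1-\alpha}\tau .$$
Since $J^2\le4\beta^{4\alpha/5}$, this error is $o\big(\kappa\tau/(BJ^2)\big)$, and also $1/\beta=o\big(1/(BJ^2)\big)$.

Draw $\theta$, apply Lemma 10 and run $\mathfrak A$. Subtract $\beta/2+\kappa\tau F_0$, computed to polynomial precision, from its estimate at the output gate. Accept if the result has sign $\theta$.

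For LPN pairs, (6) and Lemmas 9 and 10(a) show that we accept with probability at least $7/8-o(1)$. For uniform labels, Lemma 10(b) shows that we accept with probability at most $1/2$. The running time is polynomial in $d$, which contradicts Assumption 2. □

## 5. Conclusion and Future Works

We have determined, up to logarithms, how much QVI can lose on an individual MDP: a factor $\sqrt\beta$ in the asymptotic error, and a factor $\beta$ at finite sample sizes. The loss can always be removed statistically. Under the LPN assumption, no efficient estimator improves the exponent of the finite-sample factor.

Several questions remain. Theorem 1 brackets the asymptotic local minimax error within a factor $\tilde O(\sqrt\beta)$, but it does not give a closed formula. Our separating MDPs are specially constructed and have size a large power of $\beta$, so it would be useful to identify natural classes in which the maximization bias can be removed efficiently, as it can for $M_1$. Finally, we have treated value estimation with equally many samples per pair. Adaptive allocation and policy learning call for different benchmarks, and our theorems make no claim about them.

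## References

Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Azar, M. G., Munos, R., and Kappen, H. J. On the sample complexity of reinforcement learning with a generative model. *ICML*, 2012.

Bangachev, K., Bresler, G., Tiegel, S., and Vaikuntanathan, V. Near-optimal time-sparsity trade-offs for solving noisy linear equations. *STOC*, 2025.

Blum, A., Furst, M., Kearns, M., and Lipton, R. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

Chen, Z., Lu, C., and Zhang, Z. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

Golowich, N., Moitra, A., and Rohatgi, D. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.

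Hirano, K. and Porter, J. R. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gap in reinforcement learning. *COLT*, 2022.

Kearns, M. and Singh, S. Finite-sample convergence rates for Q-learning and indirect algorithms. *NIPS 11*, 1999.

Khamaru, K., Pananjady, A., Ruan, F., Wainwright, M. J., and Jordan, M. I. Is temporal difference learning optimal? An instance-dependent analysis. *SIAM Journal on Mathematics of Data Science*, 2021a.

Khamaru, K., Xia, E., Wainwright, M. J., and Jordan, M. I. Instance-optimality in optimal value estimation: Adaptivity via variance-reduced Q-learning. arXiv:2106.14352, 2021b.

Kong, W., Valiant, G., and Brunskill, E. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

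Li, G., Wei, Y., Chi, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

Pananjady, A. and Wainwright, M. J. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749, 2019.

Shapiro, A. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 1991.

Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

van Hasselt, H. Double Q-learning. *NIPS*, 2010.

Zurek, M. and Chen, Y. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
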